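\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tar}{\mathrm{tar}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Hybrid Transfer Reinforcement Learning without Prior Information:\\
Minimax Sample Complexity for Every Shift Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hybrid transfer reinforcement learning (HTRL), an agent learns in a target environment with the help of data from a source with shifted dynamics. Known savings in finding a near-optimal policy rest on a promise about the shift. We study algorithms that receive no promise and must be correct on every target, and determine their cost as a function of the shift that actually occurred. For every profile of shift magnitudes, the number $SA$ of state-action pairs in the online RL rate is replaced by an explicit \emph{transfer dimension}, which depends on the profile and on the coverability of the target. We prove a lower bound for each profile and give one algorithm, HyAudit, that attains all of these bounds. The leading terms agree up to a factor $H^3$ in the horizon and logarithmic factors in cost and accuracy. Shifted data can thus give polynomial savings with no prior information. For a uniformly small shift, the exponent of the optimal saving has infinitely many phase transitions, one for each even moment of the shift.
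\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
Interaction with the real system is usually the expensive part of reinforcement learning (RL). Data from a simulator or an older system may be plentiful, but their dynamics are wrong by unknown amounts in unknown places. \citet{qu} formalized this situation as hybrid transfer RL (HTRL). They showed that a shift of order $\eps/H^2$ in total variation can already make the source useless for finding an $\eps$-optimal policy. They recovered savings under a promise: every transition is either unchanged or changed by at least a known amount $\beta$, and every state-action pair is reachable with known probability $\sigma$.

Subsequent work exchanges this promise for a known upper bound on the shift \citep{wu}. In multi-armed bandits some such knowledge is unavoidable \citep{cheung,yang}, and \citet{wu} argue from this that it is also necessary in Markov decision processes (MDPs). However, a promise about the shift is a claim about the unknown target. When it is false, the agent may return a poor policy without any warning. This leads to the following question:
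\begin{quote}
\textit{If an agent must be correct on every target, how many samples can it save, as a function of the shift that actually occurred?}
\end{quote}

We describe a shift by its \emph{profile}, the sorted list of total variation distances between source and target transitions. Every shift has a profile, and the two shift models of \citet{qu} fall under the flat profile and the sparse profile. The other relevant parameter is the \emph{coverability} $\kappa\in[1,S]$ of the target, which measures how freely the agent can choose the state it visits.

\paragraph{Contributions.} We define a transfer dimension $\D\le 2SA$ from the profile and $\kappa$, and show that it governs the sample complexity of HTRL without prior information.
\begin{itemize}[nosep,leftmargin=*]
\item For every profile, an algorithm that is correct on all targets needs $\widetilde\Omega(H^2\D/\eps^2)$ episodes on some instance within that profile (\cref{thm:lower}).
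\item One algorithm, which knows neither the profile nor $\kappa$, is correct on all targets and stops after $\widetilde O(H^5\D/\eps^2)$ episodes, to leading order (\cref{thm:upper}). It needs no separation, reachability or bias bound. The two theorems evaluate $\D$ at accuracies that differ by a polylogarithmic factor.
\item We compute $\D$ for sparse and flat profiles (\cref{prop:examples}). Suppose that $A=2$, $\kappa\ge S^{1/3}$, and every transition may be shifted by $(S/\kappa)^{-x}\eps/H^2$. Then $\D$ is smaller than $SA$ by a factor of order $(S/\kappa)^{\gamma(x)}$, where
\begin{equation}\label{eq:gamma}
\gamma(x)=\min_{j=1,2,\dots}\frac{1+4(j-1)^2x}{2j}.
\end{equation}
This exponent changes slope at $x=\frac14,\frac1{20},\frac1{44},\dots$, and $\gamma(x)\sim2\sqrt x$ as $x\to0$. Polynomial savings therefore begin as soon as the shift is polynomially below the threshold of \citet{qu}.
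\end{itemize}

\subsection{Related work}
\paragraph{Transfer RL with dynamics shifts.} The closest works are \citet{qu} and \citet{wu}. The policy identification guarantees of the latter take a valid bias bound as input. They also give a model selection variant for regret, an objective that requires no stopping decision. \citet{zhang} study regret in linear mixture MDPs. \citet{jiang} shows that one wrong transition can make a simulator useless, and \citet{feng} use an approximate model of known accuracy to eliminate actions.

\paragraph{Certification and coverage.} The cost of verifying a policy or its value is studied by \citet{wagenmaker} and \citet{ariu}. That estimating or verifying optimal performance can be cheaper than learning is known for linear contextual bandits \citep{kong} and supervised learning \citep{goldwasser}. Coverability is due to \citet{xie}.

\paragraph{Honest inference and tolerant testing.} Requiring validity everywhere and efficiency on a submodel follows the theory of honest confidence sets \citep{li,nickl}. Our problem is related to tolerant testing with passive samples \citep{canonne,kania}. We borrow even-moment statistics and moment-matching priors from \citet{lepski}. We also use Levin's strategy of testing at many scales \citep[see][]{goldreich}, and multiplicatively accurate absorbing models \citep{qiao}. What is new here is the trade-off between moment order and adaptive exploration, and its solution for arbitrary profiles.

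\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $pf=\E_{s\sim p}f(s)$, and $\TV$ for total variation distance. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Throughout,
\[
L\triangleq\lceil c_0\log(2HSA/(\eps\delta))\rceil
\]
for a sufficiently large absolute constant $c_0$, so $L$ exceeds every fixed constant in the proofs. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $L$.

\section{Hybrid Transfer RL}
\paragraph{Background: Markov decision process.} An episodic MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a horizon $H$, a time-independent kernel $p$, and a known reward $r(s,a)\in[0,1]$. Episodes start at a fixed state $s_1$; a random start is covered by prepending one state. We write $V^\pi_h$ and $V^\star_h$ for the value functions of the target, and $d_h^\pi(s)$ for the probability that policy $\pi$ visits $s$ at step $h$ in the target.

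\subsection{Hybrid transfer RL without a promise}
The source and target differ only in their kernels $p_\src$ and $p_\tar$. The agent runs episodes in the target. It also holds a dataset $\mathcal D_\src$ with a fixed number $n_\src(s,a)$ of independent draws from each $p_\src(\cdot\mid s,a)$. Fix $\eps,\delta\in(0,1)$.

\begin{definition}[Honest algorithm]
An algorithm is honest if, for every source and every target, with probability at least $1-\delta$ it stops and returns a policy $\hat\pi$ with $V_1^\star(s_1)-V_1^{\hat\pi}(s_1)\le\eps$.
\end{definition}

\begin{definition}[Shift profile and coverability]
A profile is a sequence $\bal$ with $1\ge\alpha_1\ge\dots\ge\alpha_{SA}\ge0$. A list of $SA$ numbers is dominated by $\bal$ if its $i$-th largest entry is at most $\alpha_i$ for all $i$. The coverability of the target is
\[
\max_{h\in[H]}\sum_{s\in\mathcal S}\max_\pi d_h^\pi(s).
\]
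The class $\mathfrak M(\kappa,\bal)$ consists of the source-target pairs for which the target has coverability at most $\kappa$ and the distances $\TV(p_\src(\cdot\mid s,a),p_\tar(\cdot\mid s,a))$ are dominated by $\bal$.
\end{definition}

Coverability is small when most of the state is outside the agent's control. For example, if the state has a controlled component with $S_0$ values and an exogenous component of any size, it is at most $S_0$. In the hard instances of \citet{qu} it is at most $3$.

\paragraph{Goal.} We seek an honest algorithm that uses as few episodes as possible on $\mathfrak M(\kappa,\bal)$, for all $\kappa$ and $\bal$ at once.

\paragraph{Benchmarking with standard online RL.} Ignoring the source is honest and costs $\widetilde O(H^2SA/\eps^2)$ episodes to leading order \citep[see][]{menard,qu}. We count episodes throughout; each contains $H$ transitions.

\section{Minimax Lower Bound for Every Shift Profile}
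We first define the quantity that replaces $SA$.

\begin{definition}[Transfer dimension]\label{def:dim}
Fix $\kappa\in[1,S]$, a profile $\bal$ and a scale $\eta>0$. Let $G,g,m$ be positive integers with $Gg\le\kappa$ and $Ggm\le S$, let $\ell\in(0,1]$, and put $n=AGgm$. The tuple $(G,g,m,\ell)$ is \emph{masked at scale $\eta$} if
\begin{equation}\label{eq:masked}
\max\bigg\{\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\ell\alpha_i^2}{\eta^2}\Big\}^{j},\ \frac1{\sqrt m}\bigg\}\ge\frac{\ell^j}{Ag}\qquad\text{for every integer }j\ge1.
\end{equation}
With $K(\eta)\triangleq|\{i:\alpha_i\ge\eta\}|$, the transfer dimension is
\begin{equation}\label{eq:dim}
\D_{\kappa,\bal}(\eta)\triangleq A\min\{S,\kappa(K(\eta)+1)\}+\max\{Gm\ell:(G,g,m,\ell)\text{ is masked at scale }\eta\}.
\end{equation}
\end{definition}

The dimension is nondecreasing in $\kappa$ and $\bal$, and nonincreasing in $\eta$. Its first term is the cost of correcting the large shifts. Its second term, which is at most $S$, is the cost of ruling out further ones.

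To interpret \eqref{eq:masked}, suppose the agent picks one of $G$ gates, nature picks one of $m$ contexts, and the agent picks one of $Ag$ arms. An honest agent must exclude the possibility that, behind some gate, most contexts have an arm improved by $\eta$. Suppose it spends a fraction $\ell$ of the samples needed to see such an improvement on a single arm. In units of the noise, the improvement changes the $2j$-th moment of the source's errors by $\ell^j/(Ag)$. Condition \eqref{eq:masked} says that for every $j$, this change is hidden by the existing shift or by sampling error.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $S\ge9$, $A\ge2$, $4\le\kappa\le S$, $H\ge6+2\log_2\kappa$, $\eps\le10^{-3}$ and $\delta\le1/20$. For every profile $\bal$ and every honest algorithm, there is an instance in $\mathfrak M(\kappa,\bal)$ on which, with probability greater than $1/10$, the number of episodes exceeds
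\[
\frac{H^2}{L^9\eps^2}\,\D_{\kappa,\bal}\Big(\frac{L^4\eps}{H^2}\Big)-S.
\]
This holds even if the algorithm knows $p_\src$ exactly and is designed for this $\kappa$ and $\bal$.
\end{theorem}
The proof is in \cref{app:lower}.

\paragraph{Comparisons to prior lower bounds.} A flat profile above the scale $\eta$ has $\D\asymp SA$, which recovers the lower bound of \citet{qu} up to logarithms. If $\kappa\asymp S$, then $\D\asymp SA$ even for zero shift. This agrees with the negative results for bandits and with \citet{jiang}, and explains why they do not extend to $\kappa\ll S$. The second term of \eqref{eq:dim} requires a different argument. It applies to shifts too small to affect the choice of policy, which are costly because they resemble harmful ones.

\section{HTRL with Arbitrary Shift}
\subsection{Algorithm design: HyAudit}
HyAudit (\cref{alg:main}) performs backward induction. At each step it tests the source's predictions of the next value, and relearns them where the test fails. From now on, set $\eta_0\triangleq\eps/(H^2L^3)$.

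\paragraph{Step 1: Reward-free estimation of reachability.} Keep target counts $n(x)$ and $n(x,s')$ separately for each $x=(h,s,a)$. Call a transition $(x,s')$ \emph{known} once $n(x,s')\ge m_0\triangleq40H^2L$. Set $\hat p(s'\mid x)=n(x,s')/n(x)$ on known transitions and $0$ elsewhere. Let $\hat d^\pi$ be the visitation probabilities of this substochastic model. Define
\[
W(x)\triangleq\min\bigg\{1,\frac{2L+2\sum_{s'}\min\{n(x,s'),m_0\}}{n(x)}\bigg\},
\]
with $W(x)=1$ if $n(x)=0$. In each episode, play a policy maximizing $\sum_x\hat d^\pi(x)W(x)$. Stop when the maximum is at most $\eps/(8H)$, or after $T_0\triangleq\lceil H^4S^2AL^3/\eps\rceil$ episodes. The model is then frozen.

Let $\bar d_h^\pi(s)\le d_h^\pi(s)$ be the probability of reaching $s$ at step $h$ through known transitions only. Let $Z\in[SA,S^2A]$ be the number of nonzero entries of $p_\tar$.

\begin{lemma}[Reachability up to a constant factor]\label{lem:explore}
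With probability at least $1-\delta/2$, Step 1 uses $\widetilde O(H^4Z/\eps)$ episodes, and every policy $\pi$ satisfies $\frac12\hat d^\pi\le\bar d^\pi\le2\hat d^\pi$ and traverses an unknown transition with probability at most $\eps/(4H)$.
\end{lemma}

\paragraph{Step 2: Packing the states.} Split the source data of each pair into $H$ parts of size $\lfloor n_\src(s,a)/H\rfloor$. Let $\hat p_{\src,h}$ be the empirical kernel of part $h$, chosen arbitrarily where there are no data. Given $V_{h+1}:\mathcal S\to[0,H]$, define the normalized prediction error
\[
e(s,a)\triangleq\frac1H(p_\tar-\hat p_{\src,h})V_{h+1}(s,a).
\]
A target transition $(s,a,s')$ gives the number $(V_{h+1}(s')-\hat p_{\src,h}V_{h+1}(s,a))/H\in[-1,1]$. Randomized rounding turns it into a \emph{sign} in $\{-1,1\}$ with mean $e(s,a)$.

A \emph{level} is a pair $(u,\Delta)$ of numbers in $\{1,\frac12,\frac14,\dots\}$ with $u\ge\eta_0/S$ and $\Delta\ge\eta_0$. At this level we control errors of size $\Delta$ on states visited with probability about $u$. Put
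\[
m\triangleq\lceil\eta_0/(u\Delta)\rceil.
\]
A set $U\subseteq\mathcal S$ is \emph{$u$-reachable} if one deterministic policy has $\hat d_h^\pi(s)\ge u$ for all $s\in U$. Choose a maximal family $U_1,\dots,U_P$ of disjoint $u$-reachable sets of size $m$.

A \emph{block} is a set of $m$ pairs obtained by choosing one action at each state of some $U_i$. To collect $q$ signs at every pair of a block, run the policy of $U_i$ for $8Lq/u$ episodes, using the block's actions at step $h$. Keep the first $q$ signs at each pair, padding arbitrarily if there are too few. A \emph{random block} uses a uniform $i\in[P]$ and independent uniform actions.

\begin{algorithm}[t]
\caption{Hybrid transfer by auditing (HyAudit)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $\delta$, source dataset $\mathcal D_\src$
\STATE Run Step 1 and set $V_{H+1}=0$
\FOR{$h=H,\dots,1$}
\STATE Set $I(s,a)=[-1,1]$ for all $(s,a)$
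\FOR{each level $(u,\Delta)$}
\STATE Compute $m$ and $U_1,\dots,U_P$
\IF{$P\ge1$ and \cref{alg:audit} rejects}
\STATE Partition $(\bigcup_iU_i)\times\mathcal A$ into $PA$ blocks and collect $16L/\Delta^2$ signs at each pair
\STATE Intersect each such $I(s,a)$ with the interval of radius $\Delta/4$ around the average sign
\ENDIF
\ENDFOR
\STATE Let $\hat e(s,a)$ be the point of $I(s,a)$ closest to $0$ (or $0$ if it is empty)
\STATE Set $Q_h=r+\hat p_{\src,h}V_{h+1}+H\hat e$, clipped to $[0,H]$, and $V_h=\max_aQ_h(\cdot,a)$
\ENDFOR
\RETURN a greedy policy $\hat\pi$ for $Q$
\end{algorithmic}
\end{algorithm}

\paragraph{Step 3: Auditing with even moments (\cref{alg:audit}).} For odd $b$, let $\phi_b(z)$ be the mean of the majority of $b$ independent signs with mean $z$. By \cref{lem:majority}, $\phi_b$ is odd and increasing, and $|\phi_b(z)|\asymp\min\{1,\sqrt b|z|\}$. For a block $T$, collect $2Lb$ fresh signs at each $x\in T$ and form independent majorities $Y_{x,1},\dots,Y_{x,2L}$. For $j\in[L]$, define
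\begin{equation}\label{eq:stat}
\Sigma_j\triangleq\sum_{x\in T}\prod_{i=1}^{2j}Y_{x,i},\qquad\text{so that}\qquad\E\Sigma_j=\sum_{x\in T}\phi_b(e(x))^{2j}.
\end{equation}
A small value of any one $\Sigma_j$ certifies that few errors in $T$ reach $\Delta$. This can happen long before any single error is estimated to accuracy $\Delta$.

\begin{algorithm}[t]
\caption{Moment audit of one level}\label{alg:audit}
\begin{algorithmic}[1]
\FOR{each $k\in\{1,2,4,\dots\}$ with $m/(2LPA)\le k\le\max\{1,m/A\}$}
\STATE Draw $M_k=\lceil L^3PAk/m\rceil$ independent random blocks and mark every draw open
\FOR{$b=1,3,9,\dots$ with $b\le\Delta^{-2}$, as long as more than $2L$ draws are open}
\STATE Compute \eqref{eq:stat} for each open draw
\STATE Close it if $\Sigma_j+\sqrt{mL}<k\,\phi_b(\Delta)^{2j}$ for some $j\in[L]$
\ENDFOR
\IF{more than $2L$ draws are open}
\STATE \emph{Final stage:} average $16L/\Delta^2$ fresh signs at each pair of each open draw
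\STATE Close it if fewer than $k$ of its averages have magnitude at least $3\Delta/4$
\ENDIF
\STATE \textbf{Reject} if more than $2L$ draws are open
\ENDFOR
\STATE \textbf{Accept}
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees: sample complexity}
To account for finite source data, define
\[
\alpha^+(s,a)\triangleq\min\Big\{1,\ \TV\big(p_\src(\cdot\mid s,a),p_\tar(\cdot\mid s,a)\big)+\sqrt{HL/n_\src(s,a)}\Big\}.
\]

\begin{theorem}[Adaptation to every profile]\label{thm:upper}
HyAudit is honest. Suppose the target has coverability at most $\kappa$ and the numbers $\alpha^+(s,a)$ are dominated by $\bal$. Then with probability at least $1-\delta$, it returns an $\eps$-optimal policy and the number of episodes is
\[
\widetilde O\bigg(\frac{H^5}{\eps^2}\,\D_{\kappa,\bal}\Big(\frac{\eps}{L^6H^2}\Big)+\frac{H^4Z}{\eps}\bigg).
\]
\end{theorem}
The proof is in \cref{app:upper}. We next evaluate the dimension in the two basic cases.

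\begin{proposition}[Sparse and flat profiles]\label{prop:examples}
Let $\eta\in(0,1]$.
\begin{enumerate}[label=(\alph*),nosep,leftmargin=*]
\item If $\alpha_i=1$ for $i\le K$ and $\alpha_i=0$ otherwise, then
\[
\D_{\kappa,\bal}(\eta)\asymp A\min\{S,\kappa(K+1)\}+\min\{S,A\sqrt{\kappa S}\}.
\]
\item Let $\alpha_i=\eta/R$ for all $i$. If $R\le1$, then $\D_{\kappa,\bal}(\eta)\asymp SA$. If $R>1$, then
\[
\D_{\kappa,\bal}(\eta)\asymp\kappa A+\max_{g\in[\lfloor\kappa\rfloor]}\frac Sg\min\Big\{1,Ag\sqrt{\frac\kappa S}\Big\}^{1/j(g)},\qquad j(g)\triangleq1+\Big\lfloor\frac{\log(Ag)}{2\log R}\Big\rfloor.
\]
\item In (b), if $A=2$, $\kappa\ge S^{1/3}$ and $R=(S/\kappa)^x\ge2$, then $\D_{\kappa,\bal}(\eta)\asymp S(S/\kappa)^{-\gamma(x)}$, with $\gamma$ as in \eqref{eq:gamma}. The breakpoints of $\gamma$ are $1/(4(j^2+j-1))$ for $j\ge1$.
\end{enumerate}
\end{proposition}

These results have three consequences.
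\begin{itemize}[nosep,leftmargin=*]
\item \emph{Separation is not needed for savings.} With $K$ arbitrarily shifted pairs, $\D\ll SA$ exactly when $\kappa(K+1)\ll S$. The algorithm of \citet{qu} has the smaller leading factor $K$, but is guaranteed to be correct only under its promise.
\item \emph{Harmless shifts have a cost.} A second moment cannot distinguish an error $\eta/R$ on every pair from an error $\eta$ on one pair in $R^2$. With more arms per context, the agent must use higher and noisier moments. It also gains more from testing only a random subset of the arms. The balance of these two effects gives \eqref{eq:gamma}.
\item \emph{Prior information is worth the second term of \eqref{eq:dim}.} Suppose the agent is promised that $K(\eta_0)\le\bar K$, where $\bar K\ge1$. It can replace the audit by the rule ``accept if $m>\bar K$'', and the same proof gives the factor $A\min\{S,\kappa\bar K\}$. \Cref{app:first} shows that this factor remains necessary under the promise.
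\end{itemize}

\paragraph{Extensions of \cref{thm:upper}: variants of source data.} Poorly covered pairs simply count as shifted, and honesty holds for any fixed dataset, including a corrupted one. If $n_\src(s,a)\ge8L^{13}H^5\kappa A/\eps^2$ for all pairs, the sampling term in $\alpha^+$ can be dropped after dividing the scale by $3$ (\cref{lem:data}). The bound then holds on all of $\mathfrak M(\kappa,\bal)$, the class in \cref{thm:lower}.

\paragraph{Limitations.} The two theorems differ by a factor $H^3$ and by a polylogarithmic change of scale inside $\D$. The leading term of \cref{thm:upper} dominates only when $\eps\lesssim H\D/Z$. The packing in Step 2 uses exhaustive search, so we do not claim computational efficiency. In any regime, alternating episodes with a pure online algorithm and stopping when either one stops costs at most twice the online rate, with error probability $2\delta$.

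\section{Conclusion}
Shifted-dynamics data can reduce the cost of finding a near-optimal policy with no promise about the shift. The transfer dimension gives the minimax cost for every shift profile, and one algorithm attains it up to the factors stated above. The exact dependence on the horizon, the optimal lower-order term, and a polynomial-time algorithm remain open.

\appendix
\section{Proof of the Minimax Lower Bound}\label{app:lower}
\subsection{Preliminaries and notation}
The hard MDPs combine the bandit states of \citet{qu} with navigation trees \citep{domingues}. Let $G,g$ be powers of two and $m$ a positive integer such that
\begin{equation}\label{eq:fit}
Gg\le\max\{1,\kappa/16\},\qquad Ggm\le\max\{1,S/16\}.
\end{equation}
From $s_1$, the agent enters either a \emph{safe path} or a deterministic binary tree whose $G$ leaves are the gates. Each gate leads to a uniformly random one of its own $m$ contexts. Each context is the root of a deterministic binary tree whose $g$ leaves are bandit states. The safe path is a chain ending in one more bandit state. All bandit states are reached at step $h_0=3+\log_2(Gg)\le H/2$. Surplus actions elsewhere duplicate existing ones.

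An \emph{arm} is an action at a bandit state, so each context has $t\triangleq Ag\ge2$ arms. An arm with parameter $\theta$ stays in place with probability $1-1/H$. It moves to a good state with probability $(1+\theta)/(2H)$ and to a bad state otherwise. These two states are absorbing, and the only reward is $1$ per step at the good state.

The construction uses at most $4+5Ggm\le S$ states, and the remaining states are unreachable. Its coverability is at most $Gg+3\le\kappa$. An episode yields at most one observation that depends on the parameters, namely the sign of its exit (good or bad), which has mean $\theta$. Define
\[
\bar H\triangleq\sum_{h=h_0}^H\Big(1-\frac1H\Big)^{h-h_0}\frac{H-h}H\in\Big[\frac H{22},H\Big],\qquad\theta_0\triangleq\frac{100\eps}{\bar H}\le\frac{2200\eps}H\le\frac12.
\]
The arms of the safe path always have parameter $\theta_0/10$. In the source, all other arms have parameter $0$. Giving such an arm parameter $\theta$ in the target shifts it by $|\theta|/(2H)$ in total variation.

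The value of a policy is $\frac{\bar H}2(1+\bar\theta)$, where $\bar\theta$ is a weighted average of the parameters that it plays, with weights independent of the parameters. So an $\eps$-optimal policy has $\bar\theta$ within $\theta_0/50$ of the optimum. The best $\bar\theta$ behind gate $i$ is
\[
v_i\triangleq\frac1m\sum_{c=1}^m\max_{a\in[t]}\theta_{i,c,a}.
\]

Suppose that an honest algorithm stops within $T$ episodes with probability at least $0.9$ on every instance of $\mathfrak M(\kappa,\bal)$. It suffices to show that $T$ exceeds the bound in \cref{thm:lower}. We truncate the algorithm after $T$ episodes. Let $\mathcal E$ be the event that it has stopped and its output takes the safe path with probability greater than $1/2$. Put
\[
K_0\triangleq K(1100\eps/H^2),\qquad \D_1\triangleq A\min\{S,\kappa(K_0+1)\}.
\]
Then $\alpha_i\ge\theta_0/(2H)$ for $i\le K_0$, and $\D_1$ is at least the first term of $\D_{\kappa,\bal}(L^4\eps/H^2)$.

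\subsection{The cost of large shifts}\label{app:first}
We show that
\begin{equation}\label{eq:first}
T\gtrsim H^2\D_1/\eps^2.
\end{equation}
Take $G=1$, take the largest $g$ allowed by \eqref{eq:fit}, and then the largest allowed $m\le\max\{1,K_0\}$. Thus $mt\gtrsim\D_1$. In each context $c$, give an independent uniform arm $a_c^\star$ the parameter $\theta_0$.

Fix $c$ and the parameters of all other contexts. Let $\P_a$ be the law of the transcript when $a^\star_c=a$, and $\P_0$ the law when all arms of $c$ have parameter $0$. One exit sign contributes at most $-\frac12\log(1-\theta_0^2)\le\theta_0^2$ to the KL divergence. Context $c$ is visited at most $T/m$ times in expectation. If $T\le mt/(50\theta_0^2)$, the chain rule, Pinsker's inequality and Jensen's inequality give
\begin{equation}\label{eq:pinsker}
\frac1t\sum_{a=1}^t\TV(\P_0,\P_a)\le\sqrt{\frac{T\theta_0^2}{2mt}}\le0.1.
\end{equation}

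\paragraph{Case 1: $K_0\ge1$.} All these targets lie in the class. Let $\hat\pi(a\mid c)$ be the weight that the output puts on arm $a$ in context $c$, with $\hat\pi=0$ if there is no output. These weights sum to at most $1$ in each context, and $\bar\theta\le\theta_0/10+\frac{\theta_0}m\sum_c\hat\pi(a_c^\star\mid c)$. An $\eps$-optimal output therefore has $\frac1m\sum_c\hat\pi(a_c^\star\mid c)\ge0.88$. The expectation of this average is thus at least $0.85\cdot0.88>0.7$. By \eqref{eq:pinsker} it is at most $1/t+0.1\le0.6$, a contradiction. This case uses correctness only within the class.

\paragraph{Case 2: $K_0=0$.} Here $m=1$, and $\P_0$ corresponds to zero shift, which is in the class. Honesty gives $\P_0(\mathcal E)\ge0.85$ and $\P_a(\mathcal E)\le0.05$, contradicting \eqref{eq:pinsker}. This proves \eqref{eq:first}.

\subsection{Proof of \cref{thm:lower}}
Let $\D_2$ be the second term of $\D_{\kappa,\bal}(L^4\eps/H^2)$, and take a tuple attaining it. Replace each of its three integers $y$ by the largest power of two not exceeding $\max\{1,y/16\}$, and divide $\ell$ by $32$. Put $\eta\triangleq L^4\eps/(6H^2)$. With these changes, the left side of \eqref{eq:masked} does not decrease and the right side does not increase. We obtain a tuple $(G,g,m,\ell)$ that satisfies \eqref{eq:fit}, is masked at scale $\eta$, and has $Gm\ell\gtrsim\D_2$. Set
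\[
n=Gmt,\qquad w\triangleq\frac{2L^3\theta_0}{\sqrt\ell},\qquad b\triangleq\frac1{Lw^2}.
\]

If $K_0>Gm\ell/L^4$ or $m\ell<L^5$, then $\D_2\lesssim L^5\D_1$. If $w>1/L$, then $\ell\lesssim L^8\eps^2/H^2$, and so $H^2\D_2/(L^9\eps^2)\le S$. In these cases \eqref{eq:first} proves the theorem. We therefore assume
\begin{equation}\label{eq:main-case}
K_0\le Gm\ell/L^4,\qquad m\ell\ge L^5,\qquad w\le1/L.
\end{equation}
We will show that $T>Gmb/200$. Since $Gmb\gtrsim H^2\D_2/(L^7\eps^2)$, this and \eqref{eq:first} complete the proof. Suppose instead that $T\le Gmb/200$.

\paragraph{Construct two priors.} For $i\in[n]$, define
\[
a_i\triangleq\frac w2\min\Big\{1,\frac{\sqrt\ell\,\alpha_i}\eta\Big\}\le\frac{L^3\theta_0\alpha_i}{\eta}=\frac{6H^2\theta_0\alpha_i}{L\eps}.
\]
Since $L$ is large, $a_i\le2H\alpha_i$ for all $i$, and $a_i\le\theta_0/100$ for $i>K_0$. Let $\mathcal J$ be the set of $j\in[L]$ for which the first entry of the maximum in \eqref{eq:masked} is at least $\ell^j/t$. For $j\in\mathcal J$,
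\[
c_j\triangleq\frac{\theta_0^{2j}/t}{\frac1n\sum_ia_i^{2j}}\le\frac{\theta_0^{2j}}{(w/2)^{2j}\ell^j}=L^{-6j}.
\]

Markov's polynomial inequality states that $\|f'\|_\infty\le d^2\|f\|_\infty$ on $[-1,1]$ when $f$ has degree at most $d$. So for $f(x)=\sum_{k\le2L}f_kx^k$ we have $|f_{2j}|\le(2L)^{4j}\|f\|_\infty$. The functional $f\mapsto\sum_{j\in\mathcal J}c_jf_{2j}$ therefore has norm at most $\sum_{j\ge1}(16/L^2)^j\le32/L^2$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\omega=\omega^+-\omega^-$ on $[-1,1]$ of total variation at most $32/L^2$. For $k\le2L$, the $k$-th moment of $\omega$ is $c_j$ if $k=2j$ with $j\in\mathcal J$, and is zero otherwise.

Define two laws for an arm parameter, both supported on $[-w/2,w/2]$.
\begin{itemize}[nosep,leftmargin=*]
\item Under $\mu_0$, with probability $\omega^+([-1,1])$, draw a uniform index $I\in[n]$ and an independent $X$ from the normalization of $\omega^+$, and set $\theta=a_IX$. Otherwise $\theta=0$.
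\item Under $\mu_1$, with probability $\omega^-([-1,1])$, do the same with $\omega^-$. With probability $1/(2t)$ each, set $\theta=\theta_0$ or $\theta=-\theta_0$. Otherwise $\theta=0$.
\end{itemize}
Their odd moments up to order $2L$ agree, as do their moments of order $2j$ for $j\in\mathcal J$. For $j\in[L]\setminus\mathcal J$, the moments of order $2j$ differ by $\theta_0^{2j}/t$, and \eqref{eq:masked} gives $\ell^j/t\le m^{-1/2}$. Hence
\begin{equation}\label{eq:moments}
\sum_{k\ge1}w^{-k}\bigg|\int\theta^k\,d(\mu_1-\mu_0)\bigg|\le\frac1{\sqrt m}\sum_{j\ge1}(4L^6)^{-j}+2\sum_{k>2L}2^{-k}\le\frac1{\sqrt m}.
\end{equation}

Now let $\P_0$ be the law obtained by drawing all $n$ arms independently from $\mu_0$. Fix a gate $i^\star$ that is entered at most $T/G$ times in expectation under $\P_0$. Let $\P_1$ be the law obtained when the arms behind $i^\star$ are drawn from $\mu_1$ instead.

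\paragraph{The first prior respects the profile.} Under $\P_0$, the expected number of arms with an index at most $2^k$ is at most $32\cdot2^k/L^2$. Apply Markov's inequality and a union bound over $0\le k\le\lceil\log_2n\rceil$. With probability at least $1-64/L\ge0.99$, each of these numbers is at most $2^{k-1}$. Then, for every $i$, at most $i$ arms have an index at most $i$. An arm with index $i$ is shifted by at most $a_i/(2H)\le\alpha_i$, and arms without an index are not shifted. So the instance lies in $\mathfrak M(\kappa,\bal)$.

\paragraph{The priors require different outputs.} Under either law, the number of arms behind a given gate with an index at most $K_0$ is binomial with mean at most $K_0/G$. By \eqref{eq:main-case} and \cref{lem:conc}, it is at most $3m\ell/L^4$ for every gate, except with probability $G\exp(-L)$. On this event, the largest magnitude of an indexed arm, averaged over the contexts of any gate, is at most
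\[
\frac{\theta_0}{100}+\frac{3\ell}{L^4}\cdot\frac w2\le\frac{\theta_0}{50}.
\]
Under $\P_0$ this gives $v_i\le\theta_0/50$ for all $i$. An $\eps$-optimal policy must then take the safe path with probability at least $3/4$.

Under $\P_1$, each context behind $i^\star$ independently has an arm with parameter $\theta_0$ with probability at least $1-\exp(-1/2)>0.39$. Since $m\ge L^5$, Hoeffding's inequality gives $v_{i^\star}\ge\theta_0/3-\theta_0/50$ with probability at least $0.98$. An $\eps$-optimal policy then takes the safe path with probability at most $1/10$. Consequently,
\begin{equation}\label{eq:separate}
\P_0(\mathcal E)\ge0.83,\qquad\P_1(\mathcal E)\le0.07.
\end{equation}

\paragraph{Bound the information gain.} Let $n_+$ and $n_-$ count the good and bad exits observed so far from an arm. Call the arm \emph{typical} if $n_++n_-\le b$ and $|n_+-n_-|\le2/w$. Interrupt the algorithm as soon as it enters gate $i^\star$ more than $mb/2$ times, or an arm behind $i^\star$ ceases to be typical.

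Under $\P_0$, the first cause has probability at most $0.01$ by Markov's inequality. Among the first $\lfloor mb/2\rfloor$ entries, some context is drawn more than $b$ times with probability at most $m\exp(-b/6)$, and $b\ge L$. The partial sums of the first $\lfloor b\rfloor$ signs of an arm have drift at most $bw/2\le1/w$. By Hoeffding's maximal inequality, they deviate from their drift by more than $\sqrt{bL}=1/w$ with probability at most $2\exp(-L/2)$. A union bound shows that an interruption has $\P_0$-probability at most $0.02$.

Given the transcript, the arm parameters remain independent, and the likelihood of an arm is proportional to $f(\theta)=(1+\theta)^{n_+}(1-\theta)^{n_-}$. The conditional laws of the next observation under $\P_0$ and $\P_1$ thus differ only at an exit behind $i^\star$. There, the sign has conditional mean
\[
y_\iota=\frac{\int\theta f\,d\mu_\iota}{\int f\,d\mu_\iota},\qquad\iota\in\{0,1\}.
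\]
For a typical arm and complex $|\theta|\le w$, we have $|\log f(\theta)|\le|n_+-n_-|w+(n_++n_-)w^2\le3$. Both denominators are therefore at least $\exp(-3)$. By Cauchy's estimate, the $k$-th coefficient of $f$ has magnitude at most $\exp(3)w^{-k}$. Then \eqref{eq:moments} shows that the denominators differ by $O(1/\sqrt m)$ and the numerators by $O(w/\sqrt m)$. Since $|y_\iota|\le w/2$, it follows that $|y_0-y_1|\lesssim w/\sqrt m$.

Each such exit contributes $O(w^2/m)$ to the KL divergence, however the arm was chosen. There are at most $mb/2$ of them before an interruption. The interrupted transcripts therefore have KL divergence $O(bw^2)=O(1/L)$, and total variation distance at most $0.1$. This gives $\P_1(\mathcal E)\ge\P_0(\mathcal E)-0.02-0.1$, contradicting \eqref{eq:separate}.\qed

\section{Proof of the Upper Bound}\label{app:upper}
\subsection{Proof of \cref{lem:explore}}
Generate in advance an independent sequence of successors for each $x=(h,s,a)$, to be read at successive visits. Write $\nu=n(x)p_\tar(s'\mid s,a)$. Bernstein's inequality and a union bound over $x$, $s'$ and $n(x)\le T_0$ give, with probability at least $1-\delta/4$,
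\[
|n(x,s')-\nu|\le\sqrt{2\nu L}+L\le\frac\nu{8H}+5HL.
\]
On a known transition, $5HL\le n(x,s')/(8H)$. So $\hat p$ and $p_\tar$ agree there up to a factor $(8H+1)/(8H-1)$, whose $H$-th power is less than $2$. Summing over paths gives $\frac12\hat d^\pi\le\bar d^\pi\le2\hat d^\pi$ at all times.

The sum $\sum_{s'}\min\{n(x,s'),m_0\}$ counts the visits to $x$ whose outgoing transition was unknown at the time. The set of unknown transitions only shrinks. By \cref{lem:conc}(a), the current probability of an unknown transition from $x$ is therefore at most $W(x)$. A policy traverses an unknown transition with probability at most $\sum_x\bar d^\pi(x)W(x)$, which is at most $\eps/(4H)$ once the threshold is met.

Until then, each episode has conditional expected bonus $\E\sum_hW(x_h)\ge\eps/(16H)$. Each $x$ is visited at most once per episode. Over $T\le T_0$ episodes, the realized bonuses thus sum to $O(HZm_0(1+\log T))=O(H^3ZL^2)$. Applying \cref{lem:conc}(a) to $\frac1H\sum_hW(x_h)$ gives $T\eps/H\lesssim H^3ZL^2$. So the threshold is met after $O(H^4ZL^2/\eps)<T_0$ episodes. The applications of \cref{lem:conc}(a) fail with total probability at most $\delta/4$.\qed

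\subsection{Good events}
Assume the conclusion of \cref{lem:explore}. Condition on the source data and on everything that precedes iteration $h$. This fixes $e$ and the packings. At a given level and for a given $k$, call a block $T$
\begin{itemize}[nosep,leftmargin=*]
\item \emph{bad} if at least $k$ of its pairs have $|e|\ge\Delta$;
\item \emph{suspect} if at least $k$ of its pairs have $|e|\ge\Delta/2$;
\item \emph{$b$-opaque} if
\begin{equation}\label{eq:opaque}
\sum_{x\in T}\min\{1,b\,e(x)^2\}^j+2\sqrt{mL}\ge k(b\Delta^2/4)^j\qquad\text{for all }j\ge1.
\end{equation}
\end{itemize}
Regard each request for signs as reading from fresh independent sequences, one for each pair. We consider the following events.
\begin{enumerate}[label=$F_\arabic*$:,nosep,leftmargin=*]
\item Every request for $q$ signs produces at least $q$ visits to each pair of the block.
\item Every $\Sigma_j$ is within $\sqrt{mL}$ of its mean, and every average of $16L/\Delta^2$ signs is within $\Delta/4$ of its mean.
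\item For each of the properties above, let $f$ be its probability for a random block and $X$ the number of the $M_k$ draws that have it. Then $X\le2M_kf+L$. Moreover, $X>2L$ if $M_kf\ge4L$.
\item At every step $h$ and every pair, $|e(s,a)|\le\alpha^+(s,a)$.
\end{enumerate}
For $F_1$, each pair is visited with probability at least $u/2$ per episode, so \cref{lem:conc}(b) applies. The same lemma gives $F_3$, and Hoeffding's inequality gives $F_2$. For $F_4$ we do not condition on part $h$ of the source data. It is independent of $V_{h+1}$, so Hoeffding's inequality applies again.

Each requirement fails with probability at most $2\exp(-L/2)$, and their number is polynomial in $H,S,A,L$. All of them therefore hold with probability at least $1-\delta/2$. We work on this event, and use $F_4$ only to bound the cost.

\subsection{Key lemmas}
\begin{lemma}[Soundness of the audit]\label{lem:sound}
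If \cref{alg:audit} accepts, fewer than $m$ states $s\in\bigcup_iU_i$ have $\max_a|e(s,a)|\ge\Delta$.
\end{lemma}
\begin{proof}
Suppose there are at least $m$ such states. Let $m_i$ be their number in $U_i$, ordered so that $m_1\ge\dots\ge m_P$. Since $\sum_{i\le P}1/i<L$, some $i\le P$ has $m_i\ge m/(iL)$. Put $\mu=m/(iAL)$, and let $k$ be the largest power of two not exceeding $\max\{1,\mu\}$. This $k$ lies in the range used by the audit.

In a random block on any of $U_1,\dots,U_i$, the number of pairs with $|e|\ge\Delta$ dominates a binomial variable of mean at least $\mu$. If $\mu\ge1$, it is at least $k$ with probability at least $1/2$, by \cref{lem:conc}(b). If $\mu<1$, this probability is at least $1-\exp(-\mu)\ge\mu/2$. In both cases it is at least $\mu/(4k)$. So a random block is bad with probability
\[
f\ge\frac iP\cdot\frac\mu{4k}=\frac m{4LPAk}.
\]
Thus $M_kf\ge L^2/4\ge4L$, and more than $2L$ draws are bad by $F_3$. A bad block has $\E\Sigma_j\ge k\phi_b(\Delta)^{2j}$ for all $b$ and $j$. By $F_2$, neither a moment test nor the final stage closes it. Hence the audit rejects.
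\end{proof}

\begin{lemma}[Error at one step]\label{lem:step}
For every deterministic policy $\pi$,
\[
\sum_s\hat d_h^\pi(s)\max_a|e(s,a)-\hat e(s,a)|\le12L^2\eta_0.
\]
\end{lemma}
\begin{proof}
By $F_2$, the interval $I(s,a)$ contains $e(s,a)$. So $\hat e$ lies between $0$ and $e$, and $|e-\hat e|\le|e|\le1$. Write $\mathrm{err}(s)=\max_a|e(s,a)-\hat e(s,a)|$.

Fix a level. The set $\{s:\hat d_h^\pi(s)\ge u\}$ is $u$-reachable, so by maximality fewer than $m$ of its states lie outside the packing. Inside the packing, fewer than $m$ states have $\mathrm{err}(s)\ge\Delta$. This follows from \cref{lem:sound} if the audit accepts, and from $\mathrm{err}(s)\le\Delta/2$ if it rejects.

The states with $\hat d_h^\pi(s)\in[u,2u)$ and $\mathrm{err}(s)\in[\Delta,2\Delta)$ therefore contribute at most $4u\Delta\cdot2(m-1)\le8\eta_0$. There are at most $L^2$ levels. All other states have $\hat d^\pi_h(s)<2\eta_0/S$ or $\mathrm{err}(s)<2\eta_0$, and together contribute at most $4\eta_0$.
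\end{proof}

The next lemma shows that whenever an audit is expensive, the profile admits a masked tuple of comparable cost.

\begin{lemma}[Cost of one level]\label{lem:cost}
Let $\eta_1\triangleq\eta_0/L^3$. One level uses $\widetilde O\big(\D_{\kappa,\bal}(\eta_1)/\eta_0^2+SA/\eta_0\big)$ episodes.
\end{lemma}
\begin{proof}
Assume $P\ge1$ and put $\lambda=um$. The sets $U_i$ are disjoint, $\sum_s\hat d_h^\pi(s)\le1$, and $\hat d^\pi\le2d^\pi$. Together with the definition of $m$, these facts give
\begin{equation}\label{eq:packing}
\lambda\le1,\qquad Pm\le S,\qquad P\lambda\le2\kappa,\qquad\frac1\Delta\le\frac\lambda{\eta_0},\qquad\frac1{u\Delta^2}\le\frac{\lambda m}{\eta_0^2}.
\end{equation}
For a given $k$, write $t=m/k$. The range of $k$ ensures $M_k\le2L^3PA/t$. There are $O(L)$ values of $k$ and $O(L)$ stages for each. It suffices to bound the cost of relearning and of each stage.

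\paragraph{Relearning.} If the audit rejects, more than $2L$ draws are suspect for some $k$, by $F_2$. Each packed pair lies in a random block with probability $1/(PA)$, and $\Delta/2\ge\eta_1$. By $F_4$ and Markov's inequality, a random block is suspect with probability $f\le K(\eta_1)/(PAk)$. Event $F_3$ forces $M_kf>L/2$, and so $m\le4L^2K(\eta_1)$. By \eqref{eq:packing}, relearning costs
\[
O\Big(\frac{L^2PA}{u\Delta^2}\Big)\lesssim\frac{L^2A\,P\lambda m}{\eta_0^2}\lesssim\frac{L^4A\min\{S,\kappa K(\eta_1)\}}{\eta_0^2}.
\]

\paragraph{The first stage and small blocks.} Since $1/u\le m/\eta_0$ and $k\le m$, the stage $b=1$ costs $O(M_kL^2/u)\lesssim L^5SA/\eta_0$. If $m<A$, then $k=1$, and each stage costs $O(M_kL^2/(u\Delta^2))\lesssim L^5\kappa A/\eta_0^2$. We may now assume $m\ge A$, so that $t\ge A$.

\paragraph{Later stages.} Consider the stage that follows stage $b$, which may be the final stage. It collects $O(Lb)$ signs per pair. A draw that is open after stage $b$ is $b$-opaque. Indeed, for $j\le L$, \eqref{eq:opaque} follows from $F_2$ and \cref{lem:majority}. For $j>L$, its right side is at most $S4^{-L}\le1$.

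Let $f$ be the probability that a random block is $b$-opaque. The next stage is run only if more than $2L$ draws are open. In that case $F_3$ gives $M_kf>L/2$, and at most $4M_kf$ draws are open. Put $F=\lceil PAf\rceil$ and $\ell_0=b\Delta^2/4$. Then
\begin{equation}\label{eq:stage}
\frac t{4L^2}\le F\le PA,\qquad\text{cost of the stage}\lesssim\frac{M_kf\,L^2b}u\lesssim\frac{L^5}{\eta_0^2}\cdot\frac{\lambda Fm\ell_0}t.
\end{equation}

Order the actions independently and uniformly at random at each packed state. This partitions the packed pairs into $PA$ blocks, of which $PAf$ are $b$-opaque in expectation. Hence there exist $F$ disjoint $b$-opaque blocks. Summing \eqref{eq:opaque} over them and using $F_4$, we obtain
\begin{equation}\label{eq:witness}
\frac1{Fm}\sum_{i=1}^{Fm}\min\{1,b\alpha_i^2\}^j+2\sqrt{\frac Lm}\ge\frac{\ell_0^j}t\qquad\text{for all }j\ge1.
\end{equation}

\paragraph{Construct a masked tuple.} Define
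\[
\Gamma=\max\Big\{1,\frac{\lambda F}{2A}\Big\},\qquad g=\Big\lfloor\min\Big\{\frac tA,\Gamma\Big\}\Big\rfloor,\qquad G=\Big\lfloor\frac\Gamma g\Big\rfloor,\qquad\ell=\frac{Ag\,\ell_0}{8L^2t}\le\ell_0.
\]
By \eqref{eq:packing} and \eqref{eq:stage}, $\Gamma/2\le Gg\le\Gamma\le\min\{\kappa,P\}$. In particular, $Ggm\le S$.

Since $A\le t\le4L^2F$, we have $n=AGgm\le4L^2Fm$. For a nonnegative nonincreasing sequence, the average of the first $n$ terms is thus at least $1/(4L^2)$ times the average of the first $Fm$ terms. So \eqref{eq:witness} implies
\[
\max\bigg\{\frac1n\sum_{i=1}^n\min\{1,b\alpha_i^2\}^j,\frac1{\sqrt m}\bigg\}\ge\frac{\ell_0^j}{8L^2t}\ge\frac{\ell^j}{Ag}.
\]
Next, $Ag/t\ge\frac12\min\{1,\lambda F/(2t)\}\ge\lambda/(16L^2)$, so that $\ell\ge\lambda\ell_0/(128L^4)$. It follows that
\[
b=\frac{4\ell_0}{\Delta^2}\le\frac{4\lambda^2\ell_0}{\eta_0^2}\le\frac{512L^4\ell}{\eta_0^2}\le\frac\ell{\eta_1^2}.
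\]
Hence $(G,g,m,\ell)$ is masked at scale $\eta_1$, and
\[
\D_{\kappa,\bal}(\eta_1)\ge Gm\ell=\frac{AGg\,m\ell_0}{8L^2t}\ge\frac{\lambda Fm\ell_0}{32L^2t}.
\]
By \eqref{eq:stage}, the stage costs $O(L^7\D_{\kappa,\bal}(\eta_1)/\eta_0^2)$ episodes.
\end{proof}

\subsection{Proof of \cref{thm:upper}}
\paragraph{Optimality guarantee.} Since $\hat e$ lies between $0$ and $e$, induction gives $Q_h\in[0,H-h+1]$ without clipping. The Bellman error is therefore
\[
E_h\triangleq r+p_\tar V_{h+1}-Q_h=H(e-\hat e).
\]
Fix a deterministic policy $\pi$. Let $\tau$ be the first step whose outgoing transition is unknown, with $\tau=H$ if there is none. The event $\{h\le\tau\}$ is determined on arrival at step $h$. Telescoping up to $\tau$ gives
\begin{align*}
V_1^\pi(s_1)-V_1(s_1)={}&\sum_{h,s}\bar d_h^\pi(s)\big[E_h(s,\pi_h(s))+Q_h(s,\pi_h(s))-V_h(s)\big]\\
&+\E\big[V_{\tau+1}^\pi(s_{\tau+1})-V_{\tau+1}(s_{\tau+1})\big].
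\end{align*}
By \cref{lem:explore}, the last term has magnitude at most $\eps/4$. By \cref{lem:step} and $\bar d^\pi\le2\hat d^\pi$, the terms $E_h$ contribute at most $24H^2L^2\eta_0=24\eps/L$ in magnitude. The terms $Q_h-V_h$ are nonpositive for an optimal policy and zero for $\hat\pi$. Subtracting the two identities yields
\[
V_1^\star(s_1)-V_1^{\hat\pi}(s_1)\le48\eps/L+\eps/2\le\eps.
\]

\paragraph{Sample complexity.} Sum \cref{lem:cost} over the $H$ steps and the at most $L^2$ levels, and add the cost in \cref{lem:explore}. Since $\eta_0=\eps/(H^2L^3)$, $\eta_1=\eps/(H^2L^6)$ and $SA\le Z$, this gives the stated bound.\qed

\section{Auxiliary Proofs}
\subsection{Proof of \cref{prop:examples}}
(a) Taking $j=1$ in \eqref{eq:masked} gives $Gm\ell\le\max\{K,AGg\sqrt m\}\le\max\{K,A\sqrt{\kappa S}\}$. Also $Gm\ell\le S$, and $\min\{K,S\}$ is at most the first term of \eqref{eq:dim}. Conversely, the tuple with $g=1$, $G=\lfloor\kappa\rfloor$, $m=\lfloor S/\kappa\rfloor$ and $\ell=\min\{1,A/\sqrt m\}$ is masked.

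(b) If $R\le1$, then $K(\eta)=SA$. Otherwise $K(\eta)=0$, and the first entry in \eqref{eq:masked} equals $(\ell/R^2)^j$. It is at least $\ell^j/(Ag)$ exactly when $j<j(g)$. The tuple is thus masked if and only if $\ell\le\min\{1,Ag/\sqrt m\}^{1/j(g)}$. For fixed $g$, we have $Gm\le\min\{S,\kappa m\}/g$. The product of these two bounds is largest at $m=S/\kappa$. The choice $G=\lfloor\kappa/g\rfloor$, $m=\lfloor S/\kappa\rfloor$ attains it within a factor $4$.

(c) Write $m_\star=S/\kappa$. The term $g=1$ in (b) dominates $\kappa A$ up to a constant, so
\[
\frac S{\D_{\kappa,\bal}(\eta)}\asymp\min_{g\le\kappa}\max\Big\{g,\ g^{1-1/j(g)}\,m_\star^{1/(2j(g))}\Big\}.
\]
Among the $g$ with $j(g)=j$, the smallest is best, and it equals $\lceil R^{2(j-1)}/2\rceil$. Put $y=2(j-1)x$. If $y\le1/2$, this $g$ is admissible because $\kappa\ge\sqrt{m_\star}$. It gives $m_\star$ to the power
\[
\Big(1-\frac1j\Big)y+\frac1{2j}=\frac{1+4(j-1)^2x}{2j}.
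\]
If $y>1/2$, both this exponent and $y$ exceed the value $1/2$ attained at $j=1$, so such $j$ do not affect the minimum. Finally, the lines in \eqref{eq:gamma} have increasing slopes, and lines $j$ and $j+1$ meet at $1/(4(j^2+j-1))$. These points decrease in $j$, so each is a breakpoint.\qed

\subsection{Auxiliary lemmas}
\begin{lemma}[Negligible source noise]\label{lem:data}
If $\alpha_i'\le\alpha_i+\xi$ for all $i$ and $0\le\xi\le\eta/\sqrt{8\kappa A}$, then $\D_{\kappa,\bal'}(\eta)\le2\D_{\kappa,\bal}(\eta/3)$.
\end{lemma}
\begin{proof}
If $\alpha_i'\ge\eta$, then $\alpha_i\ge\eta/3$, which handles the first term of \eqref{eq:dim}. For the second, $\alpha'_i\le2\max\{\alpha_i,\xi\}$ and $g\le\kappa$ give
\[
\min\{1,\ell\alpha_i'^2/\eta^2\}^j\le\min\{1,4\ell\alpha_i^2/\eta^2\}^j+\frac{\ell^j}{2Ag}.
\]
So if $(G,g,m,\ell)$ is masked for $\bal'$ at scale $\eta$, then $(G,g,m,\ell/2)$ is masked for $\bal$ at scale $\eta/3$.
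\end{proof}

\begin{lemma}[Majority of signs]\label{lem:majority}
For odd $b$, the function $\phi_b$ is odd and increasing on $[-1,1]$, and
\[
\tfrac12\min\{1,\sqrt b|z|\}\le|\phi_b(z)|\le\min\{1,\sqrt b|z|\}.
\]
\end{lemma}
\begin{proof}
Write $b=2k+1$. Differentiating the binomial tail gives $\phi_b'(z)=C_b(1-z^2)^k$, where $C_b=b\binom{2k}k4^{-k}\in[\sqrt{b/2},\sqrt b]$. This proves monotonicity and the upper bound. For $0\le z\le b^{-1/2}$, integrating $(1-z^2)^k\ge1-bz^2/2$ gives $\phi_b(z)\ge\frac56\sqrt{b/2}\,z\ge\frac12\sqrt b\,z$. Larger $z$ follow by monotonicity.
\end{proof}

\begin{lemma}[Standard tail bounds]\label{lem:conc}
(a) Let $X_i\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. With probability at least $1-\exp(-L)$, for all $n$,
\[
\sum_{i\le n}\E[X_i\mid\mathcal F_{i-1}]\le2\sum_{i\le n}X_i+2L.
\]
(b) A binomial variable $X$ with mean $\mu$ satisfies $\P(X\ge2\mu+L)\le\exp(-L)$, $\P(X\le\mu/2)\le\exp(-\mu/8)$ and $\P(X\ge\lfloor\mu\rfloor)\ge1/2$.
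\end{lemma}
\begin{proof}
Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le n}(\frac12\E[X_i\mid\mathcal F_{i-1}]-X_i)\big)$ is a supermartingale. Ville's inequality gives (a). In (b), the first bound follows from $\E\exp(X)\le\exp(2\mu)$, and the second is Chernoff's bound. The third holds because a binomial median is at least $\lfloor\mu\rfloor$ \citep{kaas}.
\end{proof}

\end{document}
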